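# The Sources for Which Payments Stabilize Data Exchange over Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when payments can keep selfish users from abandoning a joint data exchange. Each user observes some components of a finite memoryless source and wants some others. The users communicate over discrete memoryless channels with transmission costs, using long blocks with vanishing error. Each demand is assumed to be worth at least the cost of meeting it alone. We characterize the sources for which a stabilizing rate-payment pair exists for every network and every choice of demands. The condition, which we call proportionality, is single-letter, and it is decidable when the probabilities are rational. For a proportional source, including independent packets and all finite linear sources, a pair with minimum sum-rate and minimum sum-payment is stable against all coalitions and all codes. For every other source, an explicit multiple-access network with three receivers has no stabilizing pair. A source with two components is proportional exactly when its Gács–Körner common information equals its mutual information. Finally, with $n$ users, stability is always possible up to a factor $1+\ln n$. For general sources and demands this factor is asymptotically tight, even on a lossless broadcast channel with unit costs.

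## I. Introduction

In cooperative data exchange (CDE) [2], users who hold overlapping sets of packets broadcast coded packets until everyone knows all of them. Selfish users may prefer to leave and run a cheaper exchange among themselves. Heidarzadeh, Tyagi, Shakkottai, and Sprintson [1] showed that payments prevent this at no loss in sum-rate. Their setting has independent packets, a single lossless broadcast channel, and the same demand for every user. Their proof relies on knowing an optimal code.

In this work, we ask how far such a guarantee extends. We allow correlated data, arbitrary demands, and networks with several hops, noise, and interference. Optimal codes are unknown in this generality. Nevertheless, whether a source can be stabilized in all of these settings has an exact answer (Theorem 1). If the source is *proportional*, every instance has an optimal stable solution. Otherwise, one explicit instance has no stable solution. In particular, payments stabilize every index coding problem and every multi-source network coding problem with independent packets, under the assumptions of Section II.

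To see the difficulty, suppose that any two of three receivers can be served at unit cost. Stability requires serving all three at cost $3/2$. Running each of the three codes on half of the data fails, because some receiver gets overlapping halves. We therefore first re-encode the source into a longer block with the *same joint distribution*, from which the data can be recovered given any prescribed set of sufficiently many letters. Each component must be re-encoded separately, since its holders may not know the other components. For packets, an erasure code does this. We construct such a code for every proportional source, and prove that no other source has one.

The unstable instance in Theorem 1 uses multiple-access channels with input-dependent costs. Theorem 2 shows that instability also occurs on the broadcast channel of [1], and that there it can be asymptotically as large as on any network.

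These are existence results, and our algorithms are not efficient in general. They use block coding, so they do not contain the integer-rate result of [1]. For general demands, block coding cannot be avoided (see the remark after Lemma 4).

### A. Related Work

Madiman [3] and Ding et al. [4] interpret rate regions as cores of games. In [4], the value of a coalition comes from the rate constraints of the joint exchange, not from an exchange that the coalition runs alone. Stable cost shares for a single coded multicast follow from linear programming duality [5], as in Owen's production games [6]. That approach needs an explicit linear description of the optimal cost. The data exchange economies of [7], [8] study stability without modeling coding.

Our proofs borrow several ideas. The link between stability and fractional covers is due to Bondareva and Shapley [9]. Erasure codes are a standard way to realize fractional covers in index coding, see, e.g., [10]. Encoders that preserve correlation go back to Cover, El Gamal, and Salehi [11]. We use the common part of Gács and Körner [12] and the double Markov argument of Ahlswede and Körner [13]. Our maximum-entropy extensions are related to the copy method for information inequalities [14].

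Proportionality is modeled on the balance conditions that govern the complexity of counting constraint satisfaction [15]–[17]. Algorithm 1 resembles the variable-by-variable computation in [16], [17]. Sun and Jafar [18] showed that entropies do not determine broadcast rates for correlated sources, and Corollary 1 shows the same for stability.

## II. Problem Setup

Let $N=\{1,\dots,n\}$ and $K=\{1,\dots,k\}$. Logarithms are binary unless written $\ln$. A *source* is a random vector $Z=(Z_1,\dots,Z_k)$ with law $P$ on a product of finite alphabets $\mathcal Z_j$. We denote its support by $R$, and assume that each marginal $P_j$ is positive on $\mathcal Z_j$. We write $Z^\ell$ for $\ell$ independent copies.

User $i$ has the components in $K_i\subseteq K$ and wants those in $W_i\subseteq K\setminus K_i$. A *demand* is a pair $(i,j)$ with $j\in W_i$. Let $D_i$, $D_S$, and $D$ be the sets of demands of user $i$, of the users in $S$, and of all users.

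A *network* is a finite collection of discrete memoryless channels. Each channel takes one input from each of its *senders* and gives outputs to some users. Each sender bears a finite nonnegative cost, which may depend on all the inputs. In the *broadcast network*, any user can send a bit to all users at unit cost.

A *scheme* of length $\ell$ is a fixed finite sequence of channel uses. Each input, and each final estimate, is an arbitrary function of the user's components of $Z^\ell$, its earlier outputs, and a public random seed independent of $Z^\ell$. The *rate* of a user is its expected cost divided by $\ell$.

**Definition 1 (Achievability).** For $E\subseteq D$, a vector $r\in\mathbb R_+^n$ is *$E$-achieving* if, for every $\epsilon>0$ and all large $\ell$, some scheme has rates at most $r_i+\epsilon$ and meets all demands in $E$ with probability at least $1-\epsilon$. Let $c(E)$ be the minimum sum-rate $r_N=\sum_i r_i$ of such a vector.

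The $E$-achieving vectors form a closed set, so the minimum is attained. The function $c$ is monotone, and it is subadditive because schemes can be concatenated.

Each demand $d$ has a finite value $v_d$. For a vector such as $v$, we write $v(E)=\sum_{d\in E}v_d$. An *instance* consists of a source, users, a network, and values such that
$$v_d\ge c(\{d\})\quad\text{for all } d\in D. \tag{1}$$
Condition (1) holds automatically for the unit costs and values of [1].

As in the second algorithm of [1], a broker collects $p_i^-\ge0$ from user $i$ and pays it $p_i^+\ge0$, where $\sum_ip_i^+=\sum_ip_i^-=p_N$. A *rate-payment pair* $(r,p)$ consists of such payments and a $D$-achieving $r$.

**Definition 2 (Utility and Rationality).** The utility of user $i$ is
$$u_i=(p_i^+-r_i)+(v(D_i)-p_i^-).$$
A pair is *rational* if both terms are nonnegative for every user.

All pairs below are required to be rational. The *bill* of user $i$ is $\beta_i=r_i+p_i^--p_i^+$. Thus $\beta(N)=r_N$ and $\beta_i\le v(D_i)$.

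A proper subset $S\subset N$ is a *coalition* if $D_S$ can be achieved using only channels whose senders all lie in $S$. Let $c^\circ(S)$ be the minimum sum-rate for doing so.

**Definition 3 (Stability).** A pair is *stable* if no coalition has a pair of its own that gives all its members at least their present utility, and some member more. It is *strongly stable* if
$$u(S)\ge v(E)-c(E)\quad\text{for all } S\subseteq N,\ E\subseteq D_S .$$

A pair is stable if and only if
$$\beta(S)\le c^\circ(S)\quad\text{for every coalition } S. \tag{2}$$
Indeed, under (2) no coalition can increase its total utility. If (2) fails, $S$ can choose its cheapest rate vector $\tilde r$ and lower all its bills to numbers $\tilde\beta_i$ with sum $c^\circ(S)$. The payments $\tilde p_i^-=\max(\tilde\beta_i,0)$ and $\tilde p_i^+=\tilde r_i+\max(-\tilde\beta_i,0)$ implement these bills rationally.

Strong stability implies stability. It also excludes deviations that drop some demands or hire outsiders at cost. We call a pair *$\alpha$-stable* if $\beta(S)\le\alpha c^\circ(S)$ for every coalition $S$.

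**Definition 4 (Optimality).** A pair is *optimal* if it is strongly stable and $r_N=p_N=c(D)$.

Every pair has $p_N\ge r_N\ge c(D)$, so an optimal pair minimizes both sums.

We now define the condition on the source. A *pattern* has finitely many vertices, each with a type in $K$, and a finite list of edges covering all the vertices. An edge is a $k$-tuple whose $j$th vertex has type $j$. A *labeling* $h$ assigns a value in $\mathcal Z_j$ to each vertex of type $j$, so that $h(e)\in R$ for every edge $e$. Every $z\in R$ gives a *constant labeling*, which assigns $z_j$ to all vertices of type $j$.

A relation $B\subseteq\mathcal Z_j\times\mathcal Z_{j'}$ is *definable* if
$$B=\{(h(x),h(y)): h\text{ is a labeling and } h|_{V_0}=\varphi\} \tag{3}$$
for some pattern, vertices $x,y$ of types $j,j'$, and values $\varphi$ on a set $V_0$ of *pinned* vertices.

**Definition 5 (Proportionality).** A source is *proportional* if the following hold.

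- **(P1)** For every $j$, and every possible value of $(Z_1,\dots,Z_{j-1})$, the conditional law of $Z_j$ is $P_j$ conditioned on a subset of $\mathcal Z_j$.
- **(P2)** Every nonempty definable relation is a union of nonempty rectangles $A_t\times A'_t$ such that the $A_t$ are disjoint, the $A'_t$ are disjoint, and $P_j(A_t)/P_{j'}(A'_t)$ does not depend on $t$.

The *common part* of two finite random variables $X,Y$ is the connected component containing $(X,Y)$ in the bipartite graph of their joint support. Its entropy is their Gács–Körner common information. This equals $I(X;Y)$ exactly when $X$ and $Y$ are independent given their common part.

## III. Proposed Algorithms

### A. Algorithm 1

The first algorithm draws a random labeling of a pattern.

> **Algorithm 1** (input: a pattern)
> 1. Order the vertices arbitrarily.
> 2. For each vertex in turn, say of type $j$, find the set $A$ of values for which the assignment made so far extends to a labeling. Draw the value of the vertex from $P_j$ conditioned on $A$.
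> 3. Return the labeling.

We apply it to the following pattern $\Gamma_\ell$. The vertices of type $j$ are the sequences in $\mathcal Z_j^\ell$. Each block in $R^\ell$ gives one edge, consisting of its $k$ component sequences. A labeling of $\Gamma_\ell$ therefore turns a source block into one source letter, acting on each component separately. For each $t\le\ell$, the projection that maps every sequence to its $t$th entry is a labeling.

### B. Algorithm 2

The second algorithm combines the schemes for the sets $E\subseteq D$ and fixes the payments. It takes a length $\ell$ and a slack $\eta>0$.

> **Algorithm 2**
> 1. Solve the dual linear programs
> $$\max\{\pi(D):\ \pi\ge0,\ \pi(E)\le c(E)\ \forall E\subseteq D\},$$
> $$\min\Big\{\sum_E\lambda_Ec(E):\ \lambda\ge0,\ \sum_{E\ni d}\lambda_E\ge1\ \forall d\in D\Big\}.$$
> 2. For each $E$ with $\lambda_E>0$, choose an $E$-achieving $r^E$ with sum $c(E)$. Choose disjoint index sets $J_E$ of sizes $\lceil(1+\eta)\lambda_E\ell\rceil$.
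> 3. For each index $t$, use the public seed and Algorithm 1 to draw an independent labeling $h_t$ of $\Gamma_\ell$.
> 4. Every holder of $Z_j^\ell$ computes $Y_{j,t}=h_t(Z_j^\ell)$ for all $t$.
> 5. For each such $E$, run a scheme for $r^E$, with a fresh seed, on $(Y_t)_{t\in J_E}$ in place of the source.
> 6. For each demand $d=(i,j)$, user $i$ outputs the unique typical sequence $x$ such that $h_t(x)$ equals its estimate of $Y_{j,t}$ for all $t\in\bigcup_{E\ni d}J_E$.
> 7. Return $r=\sum_E\lambda_Er^E$, $p_i^+=r_i$, and $p_i^-=\pi(D_i)$.

Typicality is defined in the proof of Lemma 2. The returned pair does not depend on $\ell$ or $\eta$.

**Theorem 1.** *Let $P$ be a source with $k$ components.*

*(a) If $P$ is proportional, then the output of Algorithm 2 is optimal for every instance with source $P$.*

*(b) If $P$ is not proportional, then some instance with source $P$ and $3k+3$ users has no stable pair.*

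*(c) Proportionality is decidable for sources with rational probabilities.*

Call a source *universally stable* if every instance with that source has a stable pair.

**Corollary 1.**

*(i) The uniform law on a subgroup of a product of finite groups is universally stable. This includes independent uniform packets and all finite linear sources.*

*(ii) A source $(Z_1,Z_2)$ is universally stable if and only if its Gács–Körner common information equals $I(Z_1;Z_2)$.*

*(iii) If $a,b$ are independent and uniform in a finite group, then $(a,b,ab)$ is universally stable if and only if the group is abelian.*

The sources in (iii) for $\mathbb Z_6$ and for $S_3$ have identical joint entropies, but only the first is universally stable.

**Theorem 2.** *Every instance with $n$ users has a $(1+\ln n)$-stable pair with $r_N=p_N=c(D)$. Conversely, for every $\epsilon\in(0,1)$ there are instances with arbitrarily large $n$, on the broadcast network and with unit values, that have no $((1-\epsilon)\ln n)$-stable pair. The sources of these instances depend on $n$.*

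## IV. Proofs of Theorems

### A. Proof of Theorem 1(a)

In this subsection, $P$ is proportional.

**Lemma 1.** *Let $h$ be the output of Algorithm 1 on any pattern.*

*(i) For every edge $e$, $h(e)$ has law $P$.*

*(ii) Let $x,y$ have the same type $j$, and let $\theta$ be the relation (3) with no pinned vertices. Then $\theta$ is an equivalence relation. Moreover, $h(x)$ has law $P_j$, and given $h(x)$, the law of $h(y)$ is $P_j$ conditioned on the $\theta$-class of $h(x)$.*

*Proof.* We first show that the law of $h$ does not depend on the vertex order. It suffices to exchange two consecutive vertices $x,y$, of types $j,j'$. Given the earlier values, their possible pairs of values form a definable relation $\bigcup_tA_t\times A'_t$. Put $A=\bigcup_tA_t$ and $A'=\bigcup_tA'_t$. The two orders give a pair $(a,a')\in A_t\times A'_t$ the probabilities
$$\frac{P_j(a)}{P_j(A)}\cdot\frac{P_{j'}(a')}{P_{j'}(A'_t)}
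\qquad\text{and}\qquad
\frac{P_{j'}(a')}{P_{j'}(A')}\cdot\frac{P_j(a)}{P_j(A_t)}.$$
These are equal by (P2). The later steps are the same in both orders.

For (i), put the vertices of $e$ first, in order of type. Because of the constant labelings, a partial assignment on $e$ extends to a labeling exactly when it extends to an element of $R$. By (P1), the algorithm then draws from the successive conditional laws of $P$.

For (ii), the constant labelings show that $\theta$ contains the diagonal. Its rectangles therefore satisfy $A_t=A'_t$ and cover $\mathcal Z_j$, so $\theta$ is an equivalence relation. The remaining claims follow by putting $x,y$ first. ∎

**Lemma 2.** *The vector $r$ returned by Algorithm 2 is $D$-achieving.*

*Proof.* For every fixed block in $R^\ell$, Lemma 1(i) shows that the letters $Y_t$ are independent with law $P$. Each user holds the same components of $Y_t$ as of $Z$. Hence, as $\ell\to\infty$, all the schemes in Step 5 succeed with probability tending to one, and their combined rates are at most $(1+\eta)r+o(1)$.

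Fix a demand $d=(i,j)$ and put $J=\bigcup_{E\ni d}J_E$. Then $|J|\ge(1+\eta)\ell$. For an equivalence relation $\theta$ on $\mathcal Z_j$, with classes $[a]_\theta$, define
$$\imath_\theta(a)=\log\frac{P_j([a]_\theta)}{P_j(a)},\qquad H_\theta=\mathbb E\,\imath_\theta(Z_j).$$
Call $\theta$ nontrivial if it is not equality. In that case $H_\theta>0$. Choose $\delta>0$ with $(2+\eta)\delta<\eta H_\theta$ for all nontrivial $\theta$.

A sequence over $\mathcal Z_j$ is *typical* if, for every $\theta$, the average of $\imath_\theta$ over its entries is within $\delta$ of $H_\theta$. Both $Z_j^\ell$ and $(Y_{j,t})_{t\in J}$ are typical with probability tending to one.

Condition on $Z_j^\ell=x$. Let $y\ne x$ be typical, and let $\theta$ be the relation of Lemma 1(ii) for the vertices $x,y$ of $\Gamma_\ell$. Since projections are labelings, $x$ and $y$ are $\theta$-equivalent in every coordinate. In particular, $\theta$ is nontrivial. Given a typical value $(a_t)_{t\in J}$ of $(h_t(x))_{t\in J}$, Lemma 1(ii) shows that $h_t(y)=a_t$ for all $t\in J$ with probability
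$$\prod_{t\in J}2^{-\imath_\theta(a_t)}\le2^{-(1+\eta)\ell(H_\theta-\delta)}.$$

For fixed $\theta$, the numbers $\prod_{t\le\ell}2^{-\imath_\theta(y_t)}$ sum to one over all sequences $y$ that are coordinatewise $\theta$-equivalent to $x$. Thus at most $2^{\ell(H_\theta+\delta)}$ of these sequences are typical. The probability that $(h_t(x))_{t\in J}$ is typical and is matched by a typical $y\ne x$ is therefore at most
$$\sum_{\theta\text{ nontrivial}}2^{-\ell(\eta H_\theta-(2+\eta)\delta)},$$
which tends to zero. Hence $(1+\eta)r$ is $D$-achieving for every $\eta>0$, and so is $r$. ∎

**Lemma 3.** *The pair returned by Algorithm 2 is rational and optimal.*

*Proof.* Duality gives $r_N=\sum_E\lambda_Ec(E)=\pi(D)\le c(D)$, and Lemma 2 gives $r_N\ge c(D)$. Thus the payments balance and $r_N=p_N=c(D)$.

By (1), $\pi_d\le c(\{d\})\le v_d$, so the pair is rational. For $E\subseteq D_S$,
$$u(S)=\sum_{d\in D_S}(v_d-\pi_d)\ge v(E)-\pi(E)\ge v(E)-c(E).$$
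This is strong stability. ∎

### B. Proof of Theorem 1(b)

We begin with a bound that is also used for Theorem 2.

**Lemma 4.** *Suppose that the users consist of receivers and of disjoint teams $T_1,\dots,T_M$ with no demands. Let $G_1,\dots,G_M$ be sets of receivers such that every receiver lies in at least $\Delta\ge1$ of them. Suppose that for all $s$ and all $G\subseteq G_s$, the set $T_s\cup G$ is a coalition with $c^\circ(T_s\cup G)\le\kappa$. Then every $\alpha$-stable pair has $r_N\le\alpha M\kappa/\Delta$.*

*Proof.* Rationality gives $\beta(T_s)\le0$. Let $G_s^+$ be the set of members of $G_s$ with positive bills. Then
$$\Delta\,r_N=\Delta\,\beta(N)\le\sum_s\beta(T_s\cup G_s^+)\le\alpha M\kappa.\qquad∎$$

*Remark.* Take five receivers on a cycle. Receiver $i$ wants packet $i$ and has the packets wanted by its two neighbors. Add five users who have all the packets. One sum of packets serves two adjacent receivers, so the argument of Lemma 4 gives $r_N\le5/2$ even when only whole packets can be sent. The broadcast rate of the five-cycle is $5/2$ [10], so at least three whole packets are needed. Thus Theorem 1(a) fails with integer rates.

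A constant source is proportional, so assume $H(Z)>0$. Fix $z^0\in R$, and define the *test instance* as follows.

- There are three receivers. They have nothing and want all $k$ components. Each demand has value $H(Z)$.
- There are three teams of $k$ users each. The $j$th member of a team has $Z_j$, wants nothing, and gets no channel outputs.
- The members of team $s$ are the senders of channel $s$, whose output goes to the two receivers other than receiver $s$. The $j$th member supplies an input $z_j\in\mathcal Z_j$.
- If $z\in R$, the output is $z$ and the cost is $\log(1/P(z))$. Otherwise, the output is $z^0$ and the cost is $1+\log(1/P(z^0))$. The team shares the cost equally.

A team serves its two receivers at sum-rate $H(Z)$ by sending the source uncoded. Hence (1) holds, and by Lemma 4 a stable pair has $r_N\le\frac32H(Z)$. We show that this forces proportionality.

Let $(Z_w)_{w\in V}$ be any finite random vector, with law $Q$. Call it *splittable* if, along some sequence of lengths $\ell\to\infty$, there are maps $f_w^s:\mathcal Z_w^\ell\to\mathcal Z_w^{\ell_s}$, for $s=1,2,3$, whose *pieces* $Z^{(s)}=(f_w^s(Z_w^\ell))_{w\in V}$ satisfy:

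- **(S1)** $\ell_s/\ell\to1/2$, and the law of a uniformly chosen letter of $Z^{(s)}$ tends to $Q$.
- **(S2)** $H(Z^\ell\mid Z^{(s)},Z^{(s')})=o(\ell)$ whenever $s\ne s'$.

**Lemma 5.** *If the test instance has a stable pair, then $P$ is splittable.*

*Proof.* There are schemes with sum-rate at most $\frac32H(Z)+\epsilon_\ell$ and error at most $\epsilon_\ell$, where $0<\epsilon_\ell\to0$. By Markov's inequality, for large $\ell$ some value of the seed gives error at most $\sqrt{\epsilon_\ell}$ and multiplies the bound on the sum-rate by at most $1+2\sqrt{\epsilon_\ell}$. Fix this value.

Let $Z^{(s)}$ and $O_s$ be the input and output sequences of channel $s$, and let $\ell_s$ be their length. Component $j$ of $Z^{(s)}$ is a function of $Z_j^\ell$. Fano's inequality gives $H(Z^\ell\mid O_s,O_{s'})=o(\ell)$ for $s\ne s'$. This proves (S2), and also
$$H(O_s)+H(O_{s'})\ge\ell H(Z)-o(\ell). \tag{4}$$

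Let $\mu_s$ be the law of a uniformly chosen letter of $O_s$, and let $\xi_s$ be the expected fraction of inputs outside $R$. (If $\ell_s=0$, take $\mu_s=P$ and $\xi_s=0$.) The expected cost of channel $s$ is
$$\kappa_s=\ell_s\big(H(\mu_s)+\mathrm{KL}(\mu_s\|P)+\xi_s\big)\ge H(O_s)+\ell_s\big(\mathrm{KL}(\mu_s\|P)+\xi_s\big). \tag{5}$$
We have $\sum_s\kappa_s\le\frac32\ell H(Z)+o(\ell)$, while (4) gives $\sum_sH(O_s)\ge\frac32\ell H(Z)-o(\ell)$. So all instances of (4) and (5) are tight up to $o(\ell)$. It follows that
$$H(O_s)=\tfrac\ell2H(Z)+o(\ell),\qquad \kappa_s=\tfrac\ell2H(Z)+o(\ell),\qquad \ell_s\big(\mathrm{KL}(\mu_s\|P)+\xi_s\big)=o(\ell).$$
Since $\ell_s\ge H(O_s)/\log|R|$, we get $\mu_s\to P$ and $\xi_s\to0$. Then $\kappa_s=\ell_s(H(Z)+o(1))$, so $\ell_s/\ell\to1/2$. This proves (S1). ∎

**Lemma 6.** *Any two subvectors $X,Y$ of a splittable vector, possibly overlapping, are independent given their common part.*

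*Proof.* Write $\approx$ for equality up to $o(\ell)$. For any subvector $Z_A$, the chain rule and (S1) give
$$H(Z_A^{(s)})\le\tfrac\ell2H(Z_A)+o(\ell),\qquad H(Z^{(s)}\mid Z_A^{(s)})\le\tfrac\ell2H(Z\mid Z_A)+o(\ell).$$
By (S2), $H(Z^{(s)},Z^{(s')})\approx\ell H(Z)$. The second bound therefore implies $H(Z_A^{(s)},Z_A^{(s')})\ge\ell H(Z_A)-o(\ell)$. The pieces of $Z_A$ are functions of $Z_A^\ell$, so we obtain
$$H(Z_A^{(s)})\approx\tfrac\ell2H(Z_A),\qquad H(Z_A^\ell\mid Z_A^{(s)},Z_A^{(s')})\approx0,\qquad I(Z^{(s)};Z^{(s')})\approx0.$$
The last relation comes from taking $A=V$.

Put $U=(X^{(3)},Y^{(1)})$. These three relations, applied to $X$, $Y$, and $(X,Y)$, give
$$\begin{aligned}
H(U)&\approx\tfrac\ell2\big(H(X)+H(Y)\big),\\
H(U,Y^{(2)})&\approx H(X^{(3)},Y^{(3)},Y^{(1)})\approx\tfrac\ell2\big(H(X,Y)+H(Y)\big),\\
H(U,X^{(2)})&\approx H(X^{(3)},X^{(1)},Y^{(1)})\approx\tfrac\ell2\big(H(X,Y)+H(X)\big),\\
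H(U,X^{(2)},Y^{(2)})&\approx\ell H(X,Y).
\end{aligned}$$

Choose $t$ uniformly in $\{1,\dots,\ell_2\}$. Let $(\tilde X,\tilde Y)$ be the $t$th letter of $(X^{(2)},Y^{(2)})$, and let $\tilde U=(t,U,X^{(2)}_{<t},Y^{(2)}_{<t})$. By the chain rule,
$$\begin{aligned}
H(\tilde X\mid\tilde Y,\tilde U)&\ge H(X^{(2)}\mid Y^{(2)},U)/\ell_2\to H(X\mid Y),\\
H(\tilde Y\mid\tilde X,\tilde U)&\ge H(Y^{(2)}\mid X^{(2)},U)/\ell_2\to H(Y\mid X),\\
H(\tilde X,\tilde Y\mid\tilde U)&=H(X^{(2)},Y^{(2)}\mid U)/\ell_2\to H(X,Y)-I(X;Y).
\end{aligned}$$
By Carathéodory's theorem, we can replace $\tilde U$ by a variable with a bounded alphabet, preserving the three left-hand sides and the law of $(\tilde X,\tilde Y)$. That law tends to the law of $(X,Y)$. A convergent subsequence thus gives a variable $U^*$ with
$$I(U^*;X\mid Y)=I(U^*;Y\mid X)=0,\qquad I(U^*;X,Y)=I(X;Y).$$

On the joint support, the law of $U^*$ given $(X,Y)$ is a function of $X$ alone, and also of $Y$ alone. It therefore depends only on the common part $C$. Hence $I(X;Y)=I(U^*;C)\le H(C)$. Since $I(X;Y)=H(C)+I(X;Y\mid C)$, the lemma follows. ∎

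We use Lemma 6 in the following form.

> **(★)** Given any possible value of $Y$, the law of $X$ is its marginal law conditioned on the corresponding value of the common part. In particular, the supports of these conditional laws are equal or disjoint.

Applying (★) to $P$ itself is not enough, as the nonabelian sources in Corollary 1(iii) show. We transfer it to every pattern.

Call a law on assignments to the vertices of a pattern $\Gamma$ *admissible* if every edge has marginal $P$. The constant labeling given by $Z$ has an admissible law. The admissible laws form a compact convex set, so there is a unique one of maximum entropy. Denote it by $Q_\Gamma$.

**Lemma 7.** *If $P$ is splittable, then $Q_\Gamma$ is splittable for every pattern $\Gamma$.*

*Proof.* Let $\Phi^\ell$ consist of $\ell$ independent samples from $Q_\Gamma$. At each vertex of type $j$, apply the maps $f_j^s$ that split $P$. On any edge, $\Phi^\ell$ and its pieces have the same joint law as $Z^\ell$ and its pieces. Summing (S2) over the edges gives (S2) for $\Phi$.

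Pass to a subsequence on which the law of a uniformly chosen letter of $\Phi^{(s)}$ converges, say to $Q^s$, for each $s$. By (S1) for $P$, each $Q^s$ is admissible. For $s\ne s'$,
$$\ell H(Q_\Gamma)\le H(\Phi^{(s)})+H(\Phi^{(s')})+o(\ell)\le\tfrac\ell2\big(H(Q^s)+H(Q^{s'})\big)+o(\ell).$$
Thus every $Q^s$ has maximum entropy, and so equals $Q_\Gamma$. This proves (S1). ∎

**Lemma 8.** *If $P$ is splittable, then the support of $Q_\Gamma$ is the set of all labelings of $\Gamma$.*

*Proof.* Admissible laws are supported on labelings. The support of $Q_\Gamma$ contains that of every admissible $Q'$. Otherwise, mixing in $Q'$ with a small weight $\epsilon$ would gain entropy of order $\epsilon\log(1/\epsilon)$ and lose only $O(\epsilon)$. So it suffices to find one admissible law that charges every labeling.

For a pattern with disjoint edges, the product law works. Every pattern arises from such a pattern by repeatedly identifying two vertices of the same type. Assume that the lemma holds for $\Gamma$, and let $\Gamma'$ be obtained by identifying vertices $x,y$ of type $j$.

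Define $Q'$ as follows. Draw $Z\sim P$, and then draw $\Phi$ from $Q_\Gamma$ conditioned on $\Phi(x)=\Phi(y)=Z_j$. This event has positive probability because $Q_\Gamma$ charges the constant labelings. By the induction hypothesis, $Q'$ charges every labeling of $\Gamma'$.

To check admissibility, fix an edge $e$. Under $Q_\Gamma$, write the common part of $\Phi(e)$ and $(\Phi(x),\Phi(y))$ as
$$g(\Phi(e))=g'(\Phi(x),\Phi(y)).$$
Evaluating this identity at constant labelings gives $g(z)=g'(z_j,z_j)$ for all $z\in R$. By Lemma 7 and (★), the law of $\Phi(e)$ given $\Phi(x)=\Phi(y)=z_j$ is therefore $P(\,\cdot\mid g=g(z))$. Averaging over $z\sim P$ gives $P$. Hence $Q'$ is admissible. ∎

**Lemma 9.** *A splittable source is proportional.*

*Proof.* Condition (P1) is (★) for $X=Z_j$ and $Y=(Z_1,\dots,Z_{j-1})$.

For (P2), let $B$ be a nonempty relation of the form (3) in a pattern $\Gamma$, and let $\Phi\sim Q_\Gamma$. By Lemma 8, $B$ is the support of $(\Phi(x),\Phi(y))$ given $\Phi|_{V_0}=\varphi$. By Lemma 7, (★) applies to $\Phi$.

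First take $X=\Phi(x)$ and $Y=(\Phi(y),\Phi|_{V_0})$. The sets $\{a:(a,a')\in B\}$ are then equal or disjoint. Hence $B=\bigcup_tA_t\times A'_t$ with disjoint $A_t$ and disjoint $A'_t$.

Next take $Y=\Phi|_{V_0}$. Given $\Phi|_{V_0}=\varphi$, the law of $\Phi(x)$ is $P_j$ conditioned on $A=\bigcup_tA_t$. Likewise, the law of $\Phi(y)$ is $P_{j'}$ conditioned on $A'=\bigcup_tA'_t$. Computing the conditional probability of the $t$th rectangle in these two ways gives
$$P_j(A_t)/P_j(A)=P_{j'}(A'_t)/P_{j'}(A').$$
This proves (P2). ∎

Lemmas 5 and 9 prove Theorem 1(b).

### C. Proofs of Theorem 1(c) and Corollary 1

Condition (P1) is a finite check, and there are finitely many binary relations on the alphabets. Theorem 1(c) therefore follows from the next lemma, which is a standard fact about definability [19].

**Lemma 10.** *Let $B=\{(a_t,a'_t):1\le t\le m\}\subseteq\mathcal Z_j\times\mathcal Z_{j'}$. Let $B^*$ be the relation defined in $\Gamma_m$ by the vertices $(a_t)_t$ and $(a'_t)_t$, with every constant sequence pinned to its value. Then $B$ is definable if and only if $B=B^*$.*

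*Proof.* The relation $B^*$ is definable, and the projections show that $B\subseteq B^*$.

Suppose that $B$ has the form (3) in a pattern $\Gamma$. Choose labelings $h_1,\dots,h_m$ that respect the pins and realize the $m$ pairs. The map $w\mapsto(h_1(w),\dots,h_m(w))$ sends edges of $\Gamma$ to edges of $\Gamma_m$. It sends each pinned vertex to the constant sequence with its value, and sends $x,y$ to $(a_t)_t,(a'_t)_t$. Composing it with the pinned labelings of $\Gamma_m$ shows that $B^*\subseteq B$. ∎

*Proof of Corollary 1.* By Theorem 1, we only need to check proportionality.

(i) The marginals are uniform on groups, and the conditional laws in (P1) are uniform on cosets. The labelings of a pattern form a group, so every nonempty definable relation is a coset of a subgroup of $\mathcal Z_j\times\mathcal Z_{j'}$. By Goursat's lemma, it is a union of rectangles with disjoint sides, all of the same dimensions. This gives (P2).

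(ii) The support $R$ is definable. So (P2) and (P1) imply that $Z_1,Z_2$ are independent given their common part.

Conversely, assume this independence. Then (P1) holds. A labeling chooses one value of the common part for each connected component of the pattern, and then chooses compatible vertex values freely. A nonempty definable relation is therefore a single rectangle, a subset of the diagonal, or a union of one rectangle for each value of the common part. In the last two cases, all the ratios in (P2) equal one.

(iii) The abelian case follows from (i). In general, the commuting relation $\{(a,b):ab=ba\}$ is definable. Indeed, pin $e_1,e_2$ to the identity. The edges $(x_1,e_2,x_3)$ and $(e_1,x_2,x_3)$ force $x_1,x_2$ to have equal values. Do the same for $y_1,y_2$, and add the edges $(x_1,y_2,w)$ and $(y_1,x_2,w)$. The relation defined by $x_1,y_1$ contains $(a,1)$, $(1,1)$, and $(1,b)$ for all $a,b$. Under (P2), it must contain $(a,b)$. ∎

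### D. Proof of Theorem 2

The first claim follows from the greedy argument for set cover [20].

**Lemma 11.** *Every instance has a $(1+\ln n)$-stable pair with $r_N=p_N=c(D)$.*

*Proof.* Repeatedly choose a nonempty set $S$ of uncharged users that minimizes $c(D_S)/|S|$, and charge each of its members this ratio. By subadditivity, the charges total at least $c(D)$. User $i$ is charged at most $c(D_i)\le v(D_i)$.

In any set $S$, the $t$th last member to be charged pays at most $c(D_S)/t$. Hence $S$ pays at most $(1+\ln n)c(D_S)$. Scale the charges down to total $c(D)$, and use them as $p^-$. Take $p^+=r$ for a $D$-achieving $r$ with sum $c(D)$. ∎

For the second claim, fix $\delta\in(0,1)$ and let $m$ be large. Put
$$M=\lceil\ln^4m\rceil,\qquad L=\lceil\ln^2m\rceil,\qquad \tau=\lfloor(1-\delta)\ln^2m\rfloor .$$
There are sets $G_1,\dots,G_M\subseteq\{1,\dots,m\}$ such that:

- **(G1)** every element lies in at least $(1-o(1))M/\ln m$ of the sets;
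- **(G2)** every union of at most $\tau$ of the sets misses at least $m^\delta/6$ elements.

To see this, put each element in each set independently with probability $1/\ln m$. The expected number of sets containing an element is at least $\ln^3m$. The expected number of elements missed by at most $\tau$ given sets is at least $m^\delta/e$. Chernoff bounds, with union bounds over the $m$ elements and the at most $2^M$ families, give both properties.

The instance has $m$ receivers and $M$ helpers. Let $U_s\in\mathbb F_2^L$, $C_{i,s}\in\mathbb F_2^L$ (for $i\in G_s$), and $X_i\in\mathbb F_2$ be independent and uniform. Receiver $i$ wants $X_i$ and has
$$C_i=(C_{i,s})_{s:\,i\in G_s},\qquad Y_i=\big(X_i+\langle C_{i,s},U_s\rangle\big)_{s:\,i\in G_s}.$$
The helpers have all these variables and want nothing. Unit values satisfy (1).

Helper $s$ serves any subset of $G_s$ at sum-rate $L$ by broadcasting $U_s$. By Lemma 4 and (G1), an $\alpha$-stable pair has
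$$r_N\le(1+o(1))\,\alpha L\ln m. \tag{6}$$

**Lemma 12.** *In this instance, $c(D)\ge(1-o(1))L\tau$ as $m\to\infty$.*

*Proof.* Consider schemes with vanishing error as $\ell\to\infty$. We may assume that their sum-rate $\rho$ is at most $L\tau$. Costs here do not depend on the seed, so fix its best value. Let $F$ be the transcript, so that $H(F)\le\rho\ell$. From now on, $U,C_i,X_i,Y_i$ denote blocks of length $\ell$. A *position* is a pair $(s,t)$, which indexes the vector $U_{s,t}$. Put $\omega=3\log m$.

*Step 1: refining the transcript.* We use the density-restoring partition of [21]. For each value $f$ of $F$, let $\Omega$ initially be the support of $U$ given $F=f$. Choose a maximal set $\Lambda$ of positions for which some value $a$ satisfies
$$\Pr(U_\Lambda=a\mid F=f,\,U\in\Omega)\ge2^{-\omega|\Lambda|}.$$
The empty set qualifies, so such a set exists. Remove from $\Omega$ the part on which $U_\Lambda=a$, and repeat until $\Omega$ is empty.

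Let $F'$ consist of $F$ and the part containing $U$. It is a function of $(F,U)$, and it determines $\Lambda$ and $U_\Lambda$. By maximality, for every $\Lambda'$ disjoint from $\Lambda$ and every $a'$,
$$\Pr(U_{\Lambda'}=a'\mid F')\le2^{-\omega|\Lambda'|}. \tag{7}$$

Let $\sigma=\Pr(U\in\Omega\mid F=f)$ just before a part is removed. The corresponding value of $F'$ has probability at least $\Pr(F=f)\,\sigma\,2^{-\omega|\Lambda|}$, and at most $\Pr(U_\Lambda=a)=2^{-L|\Lambda|}$. Moreover, $\mathbb E\log(1/\sigma)\le\int_0^1\log(1/x)\,dx<2$. Hence
$$(L-\omega)\,\mathbb E|\Lambda|\le\rho\ell+2. \tag{8}$$

*Step 2: the inner products have high entropy.* Put $\epsilon_i=I(C_i,X_i;F,U)$. The pairs $(C_i,X_i)$ and the variable $U$ are mutually independent, so
$$\sum_i\epsilon_i\le H(F)\le\rho\ell. \tag{9}$$
Let $\Xi_i$ list the inner products $\langle C_{i,s,t},U_{s,t}\rangle$ over the positions with $i\in G_s$. Let $b_i$ be the number of these positions outside $\Lambda$. We claim that
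$$H(\Xi_i\mid F',C_i)\ge(1-\gamma)\,\mathbb Eb_i-2\epsilon_i,\qquad\text{where }\gamma=\log(1+2^{1-\omega})\le3m^{-3}. \tag{10}$$

Fix a value of $F'$. Let $\mathsf P$ be the conditional law of $(U,C_i)$. Let $\mathsf Q$ have the same $U$-marginal, with $C_i$ uniform and independent of $U$. Let $q(\cdot\mid\cdot)$ be the law of $\Xi_i$ given $C_i$ under $\mathsf Q$. Data processing, followed by the variational inequality for divergence, gives
$$H_{\mathsf P}(\Xi_i\mid C_i)\ge-\mathbb E_{\mathsf P}\log q(\Xi_i\mid C_i)-\mathrm{KL}(\mathsf P\|\mathsf Q)\ge-\log\mathbb E_{\mathsf Q}\,q(\Xi_i\mid C_i)-2\,\mathrm{KL}(\mathsf P\|\mathsf Q).$$

The last expectation is the probability that two independent samples of $U$ give the same inner products with one uniform $C_i$. At each position where the samples differ, the inner products agree independently with probability $1/2$. Sum over the subset of the $b_i$ positions on which the samples agree. By (7), the expectation is at most
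$$(2^{-\omega}+\tfrac12)^{b_i}=2^{-(1-\gamma)b_i}.$$
The average of $\mathrm{KL}(\mathsf P\|\mathsf Q)$ over $F'$ is $I(C_i;F,U)\le\epsilon_i$. This proves (10).

*Step 3: decoding forces a cover at most times.* Say that time $t$ *misses* receiver $i$ if no $(s,t)\in\Lambda$ has $i\in G_s$. Let $\nu_i$ be the expected number of times that miss $i$.

The pairs $(X_i,Y_i)$ and $(X_i,\Xi_i)$ determine each other, and $H(X_i\mid F,U,C_i)\ge\ell-\epsilon_i$. So (10) gives
$$H(X_i,Y_i\mid F',C_i)\ge(1-\gamma)\,\mathbb Eb_i+\ell-3\epsilon_i .$$
Given $F'$ and $C_i$, the block $Y_i$ is determined by its $b_i$ entries outside $\Lambda$, together with the bits $X_{i,t}$ at the times that do not miss $i$. Hence
$$H(Y_i\mid F',C_i)\le\mathbb Eb_i+\ell-\nu_i .$$
By Fano's inequality, these two entropies differ by $o(\ell)$. Thus $\nu_i\le3\epsilon_i+\gamma M\ell+o(\ell)$. By (9), for large $m$ and then large $\ell$,
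$$\sum_i\nu_i\le(3L\tau+1)\ell .$$

By (G2), a time with at most $\tau$ positions in $\Lambda$ misses at least $m^\delta/6$ receivers. The expected fraction of such times is therefore at most $6(3L\tau+1)/m^\delta$, which tends to zero as $m\to\infty$. Hence $\mathbb E|\Lambda|\ge(1-o(1))\tau\ell$. Since $\omega/L\to0$, inequality (8) gives $\rho\ge(1-o(1))L\tau$. ∎

Lemma 12 and (6) give $\alpha\ge(1-\delta-o(1))\ln m$. The number of users is $n=m+M$, so $\ln n=(1+o(1))\ln m$. Taking $\delta<\epsilon$ completes the proof of Theorem 2.
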